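# The size of a lossless one-scan summary for linear classification in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-resolution subsampling keeps some observations individually and describes the others by summary measures. We ask how small such a description can be if the full-data classifier must be recovered exactly after a single scan. We consider convex, piecewise analytic losses, i.i.d. data with a fixed number $p$ of covariates and a compactly supported $C^1$ density, and a nondegenerate risk minimizer. The stored numbers may be arbitrary piecewise analytic functions of the data.

If a fraction $\mu>0$ of the margins falls where the loss is not a polynomial, then $(p\mu+o(1))n$ numbers are necessary and sufficient for a small failure probability. If $\mu=0$ and the margin has positive density at a knot of the loss, the optimal size is $p\kappa\{\sqrt{2\log(1/\alpha)}+o(1)\}\sqrt n$ with an explicit constant $\kappa$. Here $\alpha$ bounds the failure probability under local alternatives, and $\alpha\to0$ after $n\to\infty$. Both bounds are attained by a subsample together with finitely many moments.

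## 1 Introduction

When a classifier is too expensive to train on all observations, one can scan the data once and train on a compact description of them. The multi-resolution method of Chen, Dette and Yu (2024) builds this description from a subsample, the mean of an auxiliary function, and the centroids of two regions of easily classified points. Its authors point out that sufficiency offers no reduction for logistic regression, and they use a linear projection instead. This raises a question about their ingredients. *For which losses, and for which observations, can summary measures replace individual points without changing the fitted classifier at all? How many points remain?*

Most related work aims at approximation. Full-data moments can give a subsample estimator the first-order efficiency of the full-data fit (Su, Wang and Wang, 2023; Su and Wang, 2024). Polynomial moments approximate smooth likelihoods (Huggins, Adams and Broderick, 2017). Andoni et al. (2020) study the worst-case space needed to approximate a support vector machine (SVM).

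Exact recovery has been studied in special cases. Munro and Paterson (1980) show that storing of order $\sqrt n$ observations is necessary and sufficient to find the median of a randomly ordered stream. Portnoy and Koenker (1997) compute regression quantiles by keeping of order $n^{2/3}$ points, adding up the others, and checking the answer against the data. Chernozhukov, Fernández-Val and Melly (2022) reduce this to order $\sqrt n$ when a root-$n$ consistent estimate is already available. Park and Klabjan (2016) solve the SVM by refining centroids over repeated passes. For scalar regularized logistic regression, Jenkinson Alvarez (2026, Theorem 4) gives a linear lower bound on the dimension of a continuous summary that is exact for every continuation in a given family.

**Our contribution:** Under Conditions 1–4 below, we find the leading term of the size of a lossless summary, including its constant. The answer is governed by the set on which the loss is not locally a polynomial. Non-polynomial pieces cost order $n$ (Theorem 1). Knots between polynomial pieces cost order $\sqrt n$ (Theorem 2). These lower bounds hold at every admissible distribution, allow a positive failure probability, and apply to all piecewise analytic summaries. For piecewise linear losses we also give a bound in bits that needs no regularity of the summary (Theorem 3).

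A multi-resolution algorithm matches the first two bounds and certifies its own output (Theorem 4). It combines the moving window of Munro and Paterson with the aggregation of Portnoy and Koenker. The main work is to show that no other summary in the class does better.

## 2 Problem setups

### 2.1 Linear classification

Let $(Y_i,U_i)$, $i\le n$, be i.i.d. with law $P$ on $\{-1,1\}\times\mathbb R^p$, where $p\ge1$ is fixed. Put $d=p+1$ and $Z_i=Y_i(1,U_i^\top)^\top$. The *margin* of observation $i$ at $\theta=(b,\beta^\top)^\top$ is $Z_i^\top\theta$. The risk is $R(\theta)=E\phi(Z^\top\theta)$, and $\hat\theta_t$ denotes any minimizer of $\sum_{i\le t}\phi(Z_i^\top\theta)$.

**Condition 1.** The loss $\phi:\mathbb R\to\mathbb R$ is convex. Finitely many *knots*, at which $\phi$ is not analytic, cut $\mathbb R$ into closed intervals called *pieces*. On each piece, $\phi$ agrees with a function that is analytic in a neighbourhood of that piece.

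**Condition 2.** The pair $(Y,U)$ has a density $f(y,u)$ that is continuously differentiable in $u\in\mathbb R^p$ and has compact support.

**Condition 3.** The risk has a minimizer $\theta_0=(b_0,\beta_0^\top)^\top$ with $\beta_0\ne0$, and $H=\nabla^2R(\theta_0)$ is positive definite.

Condition 1 covers the logistic, hinge, squared hinge and distance weighted discrimination (DWD) losses. No model for $Y$ given $U$ is assumed.

For a knot $a$, let $j_a=\phi'(a+)-\phi'(a-)$ and define the measure $\nu_a$ by
$$\int g\,d\nu_a=\frac1{|\beta_0|}\sum_{y=\pm1}\int_{\{u:\,z^\top\theta_0=a\}}g(z)f(y,u)\,dS(u),$$
where $z=y(1,u^\top)^\top$ and $S$ is surface measure. The total mass of $\nu_a$ is the density of the margin at $a$. Differentiating the risk gives
$$H=H_c+\sum_aj_a\int zz^\top d\nu_a,\qquad H_c=E\{\phi''(Z^\top\theta_0)ZZ^\top\}.$$
Since $U$ has a density, $H_c$ is either zero or positive definite.

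Let $\psi_\theta(z)=-\phi'(z^\top\theta)z$, using the right derivative, and write $\psi=\psi_{\theta_0}$. The matrix $V=E\psi\psi^\top$ is positive definite, because otherwise $\phi'(Z^\top\theta_0)=0$ almost surely and $H=0$. Put $\Omega=H^{-1}VH^{-1}$. The two constants in our results are
$$\mu=P(Z^\top\theta_0\text{ lies in a non-polynomial piece}),\qquad \kappa=\sum_a\int(z^\top\Omega z)^{1/2}\,d\nu_a .$$

We use the following standard expansion; compare Niemiro (1992).

**Lemma 1.** *Assume Conditions 1–3 and let $S_t=\sum_{i\le t}\psi(Z_i)$. Almost surely,*
$$\sup_{|\theta-\theta_0|\le t^{-2/5}}\Big|\sum_{i\le t}\psi_\theta(Z_i)-S_t+t\nabla R(\theta)\Big|=O(t^{2/5}).$$
*Moreover, all minimizers eventually satisfy $|\hat\theta_t-\theta_0|\le t^{-2/5}$ and*
$$t(\hat\theta_t-\theta_0)=\{H^{-1}+o(1)\}S_t+O(t^{2/5}).$$

### 2.2 One-scan summaries

A *scan* knows $n$ and reads the observations once, in order. After $t$ observations, its state consists of a *tag* from a countable set and a finite *list* of real numbers. Its output $\tilde\theta$ is a measurable function of this state and the unread observations. Its *width* $K_n$ is the greatest length of the list. It *fails* if $\tilde\theta$ does not minimize the full-data loss. Randomized scans are allowed, and the next condition then applies for each value of the random seed.

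**Condition 4.** For each $t$, each tag and each value of $(Y_1,\dots,Y_t)$, the list is given by a real analytic function of $(U_1,\dots,U_t)$ defined on an open set.

This covers subsamples chosen by any measurable rule, centroids, and means of piecewise analytic functions. It also covers any finite computation built from arithmetic, exponentials, logarithms, comparisons and rounding. The tag is free of charge, so it may even hold all the data rounded to finite precision. Some regularity is unavoidable, since interleaving digits would store the sample in one real number.

A scan should not gain from having $\theta_0$ built into it. As in local asymptotic minimax theory, we therefore evaluate it under the laws
$$dP_{n,h}=(1+n^{-1/2}h^\top V^{-1/2}\psi)\,dP,\qquad h\in\mathbb R^d.$$
The *failure level* of a sequence of scans is $\sup_h\limsup_nP_{n,h}(\text{failure})$. Unless stated otherwise, positive constants $c,C$ depend only on $P$ and $\phi$.

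## 3 What summary measures cannot replace

### 3.1 Pinned observations

Fix a time $t$. Let $\mathcal V\subset(\mathbb R^p)^t$ be the kernel of the Jacobian of the list with respect to $(U_1,\dots,U_t)$. Call observation $i$ *pinned* if $v_i=0$ for every $v\in\mathcal V$, and *loose* otherwise. Almost surely, the list locally determines the covariates of every pinned observation. At most $K_n/p$ observations are pinned.

**Lemma 2.** *Assume Conditions 2 and 4, and let $\Phi(\mathrm{data},\theta)$ be measurable. Consider the event that $\Phi(\mathrm{data},\tilde\theta)=0$ and that $\Phi$ is differentiable there in $(U_1,\dots,U_t)$, with $\theta$ held fixed. Almost surely on this event, the derivative of $\Phi$ along every $v\in\mathcal V$ is zero.*

Rank arguments of this kind are classical for sufficient statistics (Barankin and Katz, 1959) and for distributed computation (Abelson, 1980). Here the scan is allowed to fail, so we must also quantify how often a loose observation causes a failure.

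### 3.2 Non-polynomial pieces

**Theorem 1.** *Assume Conditions 1–4 and $\mu>0$. If $P\{K_n\le(p\mu-\epsilon)n\}\to1$ for some $\epsilon>0$, then*
$$\liminf_nP(\mathrm{failure})\ge\alpha_0:=\det H_c/\det H>0 .$$
*If $\phi$ is continuously differentiable, then $\alpha_0=1$.*

### 3.3 Knots

**Theorem 2.** *Assume Conditions 1–4, $\mu=0$ and $\kappa>0$. If $L\ge1$ and $P(K_n\le p\kappa L\sqrt n)\to1$, then the failure level is at least*
$$cL^{-6d}e^{-L^2/2}.$$

The constant has a simple interpretation. Halfway through the scan, the margin of $z$ will still move by about $(z^\top\Omega z/n)^{1/2}$. About $\kappa L\sqrt n$ of the observations read so far lie within $L$ such standard errors of a knot. The smoothness of the loss at the knot does not affect this count.

**Remark 1.** The proofs of Theorems 1 and 2 use $K_n$ only to bound the number of pinned observations. A reliable lossless summary must therefore determine that many individual observations, whatever form it takes. In this sense it always contains a subsample.

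For piecewise linear losses, a bound of the same form holds at finite precision.

**Theorem 3.** *Assume Conditions 1–3 with $\phi$ piecewise linear. Let $L\ge1$ and $\zeta>1+1/p$. Count an output as successful if it is within $n^{-\zeta}$ of a full-data minimizer. Every scan whose entire state occupies at most*
$$(p\zeta-d)\,\kappa L\sqrt n\,\log_2n$$
*bits has failure level at least $cL^{-6d}e^{-L^2/2}$.*

## 4 A lossless multi-resolution scan

Fix $L\ge1$ and define
$$t_0=\lceil n^{1/3}\rceil,\qquad t_{j+1}=\min\{n,\lceil t_j(1+1/\log n)\rceil\},\qquad \rho_j=\min\Big\{t_j^{-1/3},\frac{L\sqrt n}{2t_j}\Big\}.$$

**Algorithm 1.**

1. **Pilot.** Store the first $t_0$ observations in a set $\mathcal S$. Compute their minimizer $\theta^{(0)}$ and a consistent estimate $\hat\Omega$, rounded to mesh $1/n$. Set $Q=0$ and $\mathcal E=\mathbb R^d$.
2. **Scan.** For $j=0,1,\dots$ with $t_j<n$:
   - Round $\theta^{(j)}$ to mesh $1/n$, giving $\bar\theta_j$. Intersect $\mathcal E$ with the ellipsoid $\{\theta:|\hat\Omega^{-1/2}(\theta-\bar\theta_j)|\le\rho_j\}$.
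   - Examine each $z\in\mathcal S$, and then each new observation up to time $t_{j+1}$. If $\phi$ equals a polynomial $\phi_z$ on the interval $z^\top\bar\theta_j\pm\rho_j(z^\top\hat\Omega z)^{1/2}$, add $\phi_z(z^\top\theta)$ to $Q(\theta)$ and discard $z$. Otherwise keep $z$ in $\mathcal S$.
   - Let $\theta^{(j+1)}$ minimize $Q(\theta)+\sum_{z\in\mathcal S}\phi(z^\top\theta)$ over $\mathcal E$. Report failure unless it is an interior point of $\mathcal E$.
3. **Output.** Return the last minimizer.

The algorithm also reports failure if a step is undefined. To obtain $\hat\Omega$, estimate $V$ by the pilot second moment of $\psi_{\theta^{(0)}}$. Estimate $H$ by difference quotients of the average pilot gradient with step $t_0^{-1/4}$. This is consistent because that gradient has uniform error $O_P(t_0^{-1/2})$ near $\theta_0$.

The list holds the covariates in $\mathcal S$ and the boundedly many coefficients of $Q$. The rounded quantities and the retained class labels go in the tag. Thus Condition 4 holds, and no knowledge of $P$ is used.

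**Theorem 4.** *Assume Conditions 1–3. Whenever Algorithm 1 returns an estimate, that estimate minimizes the full-data loss. Its failure level is at most $CL^Ce^{-L^2/2}$. Its width satisfies $K_n\le p\mu n+o_P(n)$ and, if $\mu=0$,*
$$K_n\le p\kappa L\sqrt n+o_P(\sqrt n).$$

**Corollary 1.** *Assume Conditions 1–3. Consider scans that satisfy Condition 4 and have failure level at most $\alpha$.*

*(a) If $\mu>0$ and $0<\alpha<\alpha_0$, the infimum of the constants $k$ for which $P(K_n\le kn)\to1$ is achievable equals $p\mu$.*

*(b) If $\mu=0<\kappa$, the infimum of the constants $k$ for which $P(K_n\le k\sqrt n)\to1$ is achievable equals*
$$p\kappa\sqrt{2\log(1/\alpha)}+o(1)\qquad\text{as }\alpha\to0 .$$

## 5 Examples

The table applies Corollary 1 to the four losses listed by Chen, Dette and Yu (2024). For the last two rows, the margin is assumed to have positive density at $1$.

| Loss | Points kept individually | Summary of the others | Leading term of the width |
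|---|---|---|---|
| Logistic | all | none | $pn$ |
| DWD with parameter $\gamma$ | margin above or near $\gamma$ | counts and centroids | $pn\,P(Z^\top\theta_0>\gamma)$ |
| Hinge | margin near $1$ | counts and centroids | $p\kappa\sqrt{2n\log(1/\alpha)}$ |
| Squared hinge | margin near $1$ | moments up to order two | $p\kappa\sqrt{2n\log(1/\alpha)}$ |

Lossless compression selects different points from gradient-based subsampling. For DWD, the easily classified points must be kept, while the misclassified ones can be merged into centroids. For both SVM losses, badly misclassified points have large gradients, yet a few moments describe them completely.

**Example 1.** Take the hinge loss with $p=1$. Suppose the classes are equally likely and $YU$ is independent of $Y$. Then $b_0=0$. Let $M=\beta_0YU$ be the margin and $f_M$ its density. We have
$$H=f_M(1)\operatorname{diag}(1,\beta_0^{-2}),\qquad V=\operatorname{diag}\{P(M<1),\,\beta_0^{-2}E(M^2;M<1)\}.$$
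The density cancels, and $\kappa^2=E(1+M^2;M<1)$.

## 6 Concluding remarks

For exact recovery in one scan, a subsample together with polynomial moments is optimal to leading order among piecewise analytic summaries. The loss determines which observations need high resolution.

Three limitations remain. The dimension is fixed. The constant in Corollary 1(b) is identified as $\alpha\to0$, and we do not know its value at a fixed $\alpha$. Finally, Theorem 1 concerns exact recovery only, so it does not conflict with accurate small approximations of smooth losses.

## Supplementary material

### S.1 Preliminaries and proof of Lemma 1

We use two elementary facts.

**(F1)** Almost surely the $Z_i$ are pairwise nonparallel, and no $\theta$ with $\beta\ne0$ puts more than $d$ margins at knots. Indeed, suppose $b+U_i^\top\beta=c_i$ for $d+1$ indices and fixed numbers $c_i$. If the $c_i$ are equal, these $U_i$ lie on a hyperplane. Otherwise the determinant with rows $(1,U_i^\top,c_i)$, a nonzero polynomial in the $U_i$, vanishes. Both events are null.

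**(F2)** If $\nu_a=0$, then $f$ and its gradient vanish on the corresponding hyperplanes. Hence $P(|Z^\top\theta_0-a|\le\delta)=o(\delta^2)$. With probability tending to one, no margin lies within $O(n^{-1/2})$ of such a knot. If $\nu_a\neq0$, both adjacent pieces have positive probability.

*Proof of Lemma 1.* Since $\phi'$ is monotone, each coordinate of $\{\psi_\theta-\psi:|\theta-\theta_0|\le\delta\}$ is a VC-subgraph class. Its envelope has $L_2$ norm $O(\sqrt\delta)$. For a VC-subgraph class, the supremum of the centred sum of $T$ terms has $L_2$ norm at most $C\sqrt T$ times that of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1).

Take $T=2^k$ and $\delta=2T^{-2/5}$, which gives the bound $O(T^{3/10})$. Doob's inequality and the Borel–Cantelli lemma now give the first assertion.

We have $S_t=o(t^{3/5})$ almost surely. Thus the subgradient $-\sum_{i\le t}\psi_\theta(Z_i)$ eventually points outward on the sphere $|\theta-\theta_0|=t^{-2/5}$, and all minimizers lie inside it. At a minimizer this subgradient is $O(1)$, by (F1). Hence $t\nabla R(\hat\theta_t)=S_t+O(t^{2/5})$, which gives the expansion. ∎

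**Local coordinates.** Put $\Gamma=H^{-1}V^{1/2}$ and $\theta(w)=\theta_0+n^{-1/2}\Gamma w$. Write $\hat\theta_n=\theta(\hat w)$ and $W=n^{-1/2}V^{-1/2}S_n$. By Lemma 1, $\hat w=W+o_P(1)$ and, uniformly on compact sets,
$$G(w):=n^{-1/2}V^{-1/2}\sum_{i\le n}\psi_{\theta(w)}(Z_i)=W-w+o_P(1).\tag{S.1}$$

For the lower bounds, cut the data at $t=\lfloor\tau n\rfloor$ with $0<\tau<1$. Let $D$ consist of the first $t$ observations and the random seed. Put $W_1=n^{-1/2}V^{-1/2}S_t$, and let $q$ be the $N(0,(1-\tau)I)$ density.

A *wall* of observation $i\le t$ is a hyperplane $\{w:Z_i^\top\theta(w)=a\}$, where $a$ is a knot. Its distance from the origin is
$$\sqrt n\,|Z_i^\top\theta_0-a|\big/(Z_i^\top\Omega Z_i)^{1/2}.\tag{S.2}$$
The walls divide $\mathbb R^d$ into open *cells*. We write $B(x,r)$ for an open ball.

### S.2 Proof of Lemma 2

Fix the seed, the tag and the class labels. An analytic map has locally constant rank outside a null set. By the constant rank theorem, the remaining set is covered by countably many charts $(s,x)$ in which the list depends only on $s$, and $\mathcal V$ is the tangent space of the slices $s=\text{const}$.

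Fix $s$ and the unread observations. On the part of the slice where the given tag occurs, the output takes a single value $\theta^*$. The function $x\mapsto\Phi(\mathrm{data},\theta^*)$ has zero derivative at every density point of its zero set at which it is differentiable. Lebesgue's density theorem and Fubini's theorem complete the proof. ∎

### S.3 The law of the final fit given the first part of the data

Neighbouring walls are about $n^{-1/2}$ apart in local coordinates, so weak convergence of $\hat w$ is too coarse for our purpose. We need two finer results. Call the fit *regular* if the minimizer is unique and none of its margins is a knot.

**Lemma S.1.** *Suppose $H_c\ne0$. Let $g\ge0$ depend measurably on $D$, be bounded by a constant, and vanish outside a fixed ball. Then*
$$E\{g(\hat w);\ \mathrm{regular}\mid D\}\ge\alpha_0\int g(w)q(w-W_1)\,dw-o_P(1).$$

*Proof.* We perturb the unread data along finitely many vector fields, in the manner of Davydov, Lifshits and Smorodina (1998). Let $\mathcal O$ be the open set of $(y,u)$ where $f>0$ and $z^\top\theta_0$ is not a knot. We claim that there are smooth fields $\xi_1,\dots,\xi_d$, compactly supported in $\mathcal O$, such that $(1-\tau)V^{-1/2}E\{(\partial_u\psi)\xi_k\}$ is the $k$th unit vector.

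If not, some $e=(e_0,e_1^\top)^\top\ne0$ satisfies $\partial_u(e^\top\psi)=0$ on $\mathcal O$. That is,
$$\phi''(z^\top\theta_0)(e^\top z)\beta_0+\phi'(z^\top\theta_0)e_1=0 .$$
The first term is somewhere nonzero, so $e_1=m\beta_0$ for a scalar $m$. Hence $\phi''(z^\top\theta_0)\,e^\top z=-m\phi'(z^\top\theta_0)$ on $\mathcal O$. Multiplying by $e^\top z$ and taking expectations gives $e^\top H_ce=m\,e^\top E\psi=0$. This is a contradiction.

Fix $\rho\in(0,1)$. For $|\lambda|<\rho$, move every $U_i$ with $i>t$ by $n^{-1/2}\sum_k\lambda_k\xi_k(Y_i,U_i)$. This multiplies the density of one observation by $1+O(\rho/\sqrt n)$. By the Hellinger bound for products, the joint law changes by $O(\rho)$ in total variation.

Let $G(w,\lambda)$ be the score (S.1) of the moved data. Points that move stay away from the knots, so $G$ is smooth in $\lambda$. For bounded $w$ at which no margin is a knot, the law of large numbers gives, uniformly,
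$$\partial_\lambda G=I+o_P(1),\qquad \partial_wG=-V^{-1/2}H_c\Gamma+o_P(1).$$
For each such $w$ with $|w-W|<\rho-o_P(1)$, the contraction principle gives a unique $\lambda(w)\in B(0,\rho)$ with $G(w,\lambda(w))=0$. The point $w$ is then the regular fit of the moved data. Consequently $w\mapsto\lambda(w)$ is injective, and its Jacobian determinant is $\alpha_0+o_P(1)$.

Average over $\lambda\in B(0,\rho)$ and change variables. This gives
$$E\{g(\hat w);\ \mathrm{regular}\mid D\}+O(\rho)\ge\alpha_0E\Big\{\frac{\int_{B(W,\rho)}g}{\operatorname{vol}B(0,\rho)}\,\Big|\,D\Big\}-o_P(1).$$
The ball average is a bounded Lipschitz function of $W$. By the central limit theorem, the right side equals $\alpha_0\int g(w)q(w-W_1)\,dw+O(\rho)+o_P(1)$. Let $\rho\to0$. ∎

**Lemma S.2.** *Suppose $H_c=0$ and $\tau=1/2$. Fix $r>0$ and $\epsilon\in(0,1)$. Uniformly over all walls $\mathcal H$ and all $x\in\mathcal H$ with $|x|\le r$,*
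$$\sqrt n\,P\{\hat w\text{ is unique and lies in }\mathcal H\cap B(x,\epsilon)\mid D\}\ge c\epsilon^p\inf_{w\in B(x,\epsilon)}q(w-W_1)-o_P(1).$$

*Proof.* Every piece of positive probability is linear. By (F2), we may assume that the empirical loss is piecewise linear on $B(0,r+3)$, and we need only consider a knot $a$ with $\nu_a\ne0$. At such a knot $j_a>0$.

*Step 1: a random linear term.* Choose a label $y$ and two balls $O_-,O_+$ on whose closures $f(y,\cdot)>0$. Choose them so that on these closures the margin lies in the interior of the piece to the left and to the right of $a$, respectively. Let $J$ be the set of indices $i>t$ whose observations fall in $\{y\}\times(O_-\cup O_+)$. Let $\mathcal G$ be generated by $D$, by $J$ and by all observations outside $J$.

On $B(0,r+3)$ the loss equals $F(\theta)-T^\top\theta$ up to a constant, where $F$ is convex and $\mathcal G$-measurable and $T=\sum_{i\in J}\psi(Z_i)$. Given $\mathcal G$, the vector $W$ is an invertible affine function of $T$. It lies in a coset of the group
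$$\Lambda=n^{-1/2}V^{-1/2}(j_a\mathbb Z\times\mathbb R^p).$$
Let $m_n$ be the translation-invariant measure on this coset, normalized to approximate Lebesgue measure.

The number of points in $O_+$ is binomial, so the de Moivre–Laplace theorem applies to it. Given that number, the covariate sums over $O_-$ and $O_+$ are independent. Each is a sum of bounded i.i.d. vectors with a bounded density, so its standardized density converges uniformly to a normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). At least one of $\phi'(a\pm)$ is nonzero. Therefore the conditional $m_n$-density of $W$ is at least
$$q_0\{w-E(W\mid\mathcal G)\}-o_P(1),$$
uniformly in $w$, for a nondegenerate centred normal density $q_0$. The central limit theorem for $E(W\mid\mathcal G)-W_1$ and the variance decomposition give, uniformly in $x$,
$$E[q_0\{x-E(W\mid\mathcal G)\}\mid D]=q(x-W_1)+o(1).\tag{S.3}$$

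*Step 2: the minimizer as a function of $W$.* The remainder in (S.1) is $\mathcal G$-measurable. By convexity, all minimizers therefore lie within a $\mathcal G$-measurable distance $o_P(1)$ of $W$, simultaneously for all $|W|\le r+2$.

The minimizer is unique for $m_n$-almost every such $W$. Otherwise the minimizing polytope has an edge. Its direction $e$ comes from a finite $\mathcal G$-measurable set and is orthogonal to some $Z_l$, so its slope part is nonzero. Constancy of the loss along the edge confines $T^\top e$ to a finite set. This is an $m_n$-null condition.

*Step 3: the minimizer cannot jump over a wall.* Let $\mathcal H$ be the wall of observation $i$ at the knot $a$. Put $s=n^{-1/2}j_aV^{-1/2}Z_i$, which belongs to $\Lambda$. Replacing $W$ by $W+s$ adds $j_aZ_i$ to $T$.

Suppose the unique minimizers at $W$ and $W+s$ give observation $i$ a margin below $a$ and above $a$, respectively. Then both minimize the same convex function,
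$$F(\theta)-\phi(Z_i^\top\theta)+\phi'(a-)Z_i^\top\theta-T^\top\theta .$$
So does the segment between them, which contradicts uniqueness at $W$.

The step $s$ has length of order $n^{-1/2}$. It is uniformly transversal to $\mathcal H$ and points towards increasing margin, because $Z_i^\top H^{-1}Z_i\ge c$. Fix $\eta\in(0,1)$ and start from $W\in B(x,c\eta)$. By Step 2, the minimizers along the chain $W+ks$, $k\in\mathbb Z$, pass from one side of $\mathcal H$ to the other within $B(x,\eta)$. For almost every starting point, one of them must lie on $\mathcal H$.

Let $\mathcal A$ be the set of $W\in B(x,\eta)$ whose unique minimizer lies in $\mathcal H\cap B(x,\eta)$. We have shown that $C\eta\sqrt n$ translates of $\mathcal A$ cover $B(x,c\eta)$ up to an $m_n$-null set. Hence $m_n(\mathcal A)\ge c\eta^p/\sqrt n$.

By Step 1 and (S.3), the conditional probability of this event given $D$ is at least $c\eta^pn^{-1/2}\{q(x-W_1)-C\eta-o_P(1)\}$. Apply this bound, with $r$ enlarged by one, to $c(\epsilon/\eta)^p$ disjoint balls centred on $\mathcal H$ inside $B(x,\epsilon)$. Then let $\eta\to0$. ∎

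### S.4 Proof of Theorem 1

Choose $v\in\mathcal V$, measurably in $D$, with $v_i\ne0$ for every loose $i$. A generic element of $\mathcal V$ has this property. Put $\dot Z_i=Y_i(0,v_i^\top)^\top$ and
$$A(\theta)=\sum_{i\le t}\phi'(Z_i^\top\theta)\,\dot Z_i^\top\theta .$$
The derivative of the full-data gradient along $v$ is $\nabla A$. By Lemma 2, almost surely,
$$\text{the scan fails if the fit is regular and }\nabla A(\hat\theta_n)\ne0.\tag{S.4}$$

Take $\tau$ with $p\mu\tau>p\mu-\epsilon$, and fix $r$. There are $\mu\tau n+o_P(n)$ indices $i\le t$ whose margin stays inside a non-polynomial piece throughout $B(0,r)$. With probability tending to one, one such index $i$ is loose.

We show that $A$ is then nonconstant on every cell meeting $B(0,r)$. The argument uses the differentiation device for ridge functions of Diaconis and Shahshahani (1984). For each $l\le t$ with $l\ne i$, choose $e_l$ with $e_l^\top Z_l=0$ and $e_l^\top Z_i=1$. The operator $\prod_{l\ne i}\partial_{e_l}^2$, of order $m=2(t-1)$, removes all terms of $A$ except the $i$th. If $A$ were constant on an open set, we would have there
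$$\phi^{(m+1)}(Z_i^\top\theta)\,\dot Z_i^\top\theta+\text{const}\cdot\phi^{(m)}(Z_i^\top\theta)=0 .$$
The vector $\dot Z_i\neq0$ has first coordinate zero, so it is not parallel to $Z_i$. Differentiate in a direction orthogonal to $Z_i$ but not to $\dot Z_i$. This gives $\phi^{(m+1)}=0$ on an interval, contrary to the choice of $i$.

Since $A$ is analytic on each cell, $\nabla A\ne0$ almost everywhere in $B(0,r)$. Lemma S.1 and (S.4) give
$$\liminf_nP(\text{failure})\ge\alpha_0P\{|N(0,I)|<r\}.$$
Let $r\to\infty$. If $\phi$ is continuously differentiable, all $j_a$ vanish and $H=H_c$. ∎

### S.5 Proof of Theorem 2

The hypothesis weakens as $L$ grows, so we may assume $L\ge5d$. Put $\epsilon=1/L$ and $\tau=1/2$.

*Step 1: reduction to $P$.* Let $\alpha$ be the failure level, and define
$$J_n=E\{e^{|\hat w|^2/2};\ \text{failure},\ |\hat w|\le L+1\}.$$
The log-likelihood ratio of the sample under $P_{n,h}$ is $h^\top\hat w-|h|^2/2+o_P(1)$. Thus, for every $h$,
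$$\limsup_nE\{e^{h^\top\hat w-|h|^2/2};\ \text{failure},\ |\hat w|\le L+1\}\le\alpha .$$
Integrate over $h\sim N(0,L^2I)$ and use the reverse Fatou lemma. For $|w|\le L+1$, the integrated weight satisfies
$$(1+L^2)^{-d/2}\exp\Big\{\frac{L^2|w|^2}{2(1+L^2)}\Big\}\ge cL^{-d}e^{|w|^2/2}.$$
Therefore
$$\alpha\ge cL^{-d}\limsup_nJ_n.\tag{S.5}$$

The event $\{|W_1|\le\epsilon\}$ has limiting probability at least $c\epsilon^d$. On this event,
$$\inf_{B(x,\epsilon)}e^{|w|^2/2}\cdot\inf_{B(x,\epsilon)}q(w-W_1)\ge ce^{-L^2/2}\qquad\text{for }|x|\le L+4d\epsilon.\tag{S.6}$$

*Step 2: counting loose walls.* Call a wall *near* if its distance from the origin is at most $L+\epsilon$. Its *foot* is its closest point to the origin. By (S.2) and the law of large numbers, the number of near walls is
$$\kappa(L+\epsilon)\sqrt n+o_P(\sqrt n).\tag{S.7}$$
For large $n$ they belong to distinct observations. At most $\kappa L\sqrt n$ observations are pinned. Hence, with probability tending to one, at least $\kappa\epsilon\sqrt n/2$ near walls belong to loose observations.

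*Step 3: the case $H_c=0$.* Let $\mathcal H$ be a near wall of a loose observation $i$. Apply Lemma 2 to $\Phi=Z_i^\top\theta-a$. Success with a unique $\hat w\in\mathcal H$ then forces $v_i^\top\hat\beta_n=0$, where $\hat\beta_n$ is the slope of $\hat\theta_n$. This equation defines a proper, possibly empty, affine subspace of $\mathcal H$.

Choose $x\in\mathcal H$ within $\epsilon$ of the foot so that $\mathcal H\cap B(x,\epsilon)$ avoids this subspace. The event in Lemma S.2 then implies failure. By (F1), at most $d$ of these events occur together. Summing over the loose near walls and using (S.6) gives
$$\liminf_nJ_n\ge c\,\epsilon^d\cdot\epsilon\cdot\epsilon^p\,e^{-L^2/2}=cL^{-2d}e^{-L^2/2}.\tag{S.8}$$

*Step 4: the case $H_c\ne0$.* Define $A$ as in Section S.4, so that (S.4) holds. Across a wall of a loose observation $i$, the formula for $A$ changes by
$$(\phi_+'-\phi_-')(Z_i^\top\theta)\,\dot Z_i^\top\theta ,$$
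where $\phi_\pm$ are the formulas for the loss on the two adjacent pieces. By (F2) and $\mu=0$, we may take these to be polynomials. They are distinct and agree at the knot, so the change is a nonconstant polynomial. Hence, of two cells adjacent across this wall, at least one has $\nabla A\ne0$ almost everywhere.

Let $\mathcal B$ be the set of points of $B(0,L+3\epsilon)$, off the walls, at which $\nabla A\ne0$. We bound its volume from below. Fix $\eta>0$. For each loose near wall, take the disc of radius $\epsilon$ in the wall about its foot. Thicken it by $\eta/\sqrt n$ on both sides. The volumes of these cylinders add up to at least $c\epsilon^d\eta$.

Let $N(w)$ count the walls within $2\eta/\sqrt n$ of $w$, and consider a normal segment of one cylinder. If another wall meets it, then $N\ge2$ on the whole segment. Otherwise one of its halves lies in a cell where $\nabla A\neq0$ almost everywhere. Thus at least half of each cylinder lies in $\mathcal B\cup\{N\ge2\}$. A point $w$ belongs to at most $N(w)$ cylinders, so
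$$c\epsilon^d\eta\le\operatorname{vol}(\mathcal B)+\int_{B(0,L+1)}N(N-1)\,dw .$$

For fixed $w$ and large $n$, the count $N(w)$ is binomial with mean at most $C\eta$. Hence $E\{N(N-1)\}\le C\eta^2$, and
$$\liminf_nE\{\operatorname{vol}(\mathcal B);\ |W_1|\le\epsilon\}\ge c\epsilon^{2d}\eta-CL^d\eta^2 .$$
Taking $\eta$ to be a small multiple of $L^{-3d}$ makes the right side at least $cL^{-5d}$. Now use Lemma S.1 with $g(w)=e^{|w|^2/2}1_{\mathcal B}(w)$, together with (S.4) and (S.6). This gives
$$\liminf_nJ_n\ge cL^{-5d}e^{-L^2/2}.$$

In both cases, (S.5) proves the theorem. ∎

### S.6 Proof of Theorem 3

Here $H_c=0$, and $\kappa>0$ because $H\neq0$. Keep $L\ge5d$, $\epsilon=1/L$ and $\tau=1/2$. Relations (S.5)–(S.7) remain valid with the new meaning of failure.

For each near wall $\mathcal H$, let $x_0$ be its foot. Put $x_k=x_0+4p\epsilon e_k$, where $e_1,\dots,e_p$ are orthonormal directions in $\mathcal H$. Call the wall *recoverable* if each of the $d$ events
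$$\{\text{success},\ \hat w\text{ unique},\ \hat w\in\mathcal H\cap B(x_k,\epsilon)\},\qquad k=0,\dots,p,$$
has conditional probability at least $1/(\sqrt n\log n)$ given $D$.

Run the scan from its state at time $t$ on $N=\lceil\sqrt n\log^3n\rceil$ independent copies of the unread data. With probability tending to one, each of these events, for every recoverable wall, occurs in some copy.

If the wall of observation $i$ is recoverable, we obtain $d$ minimizers $(b^k,\beta^k)$ satisfying
$$U_i^\top(\beta^k-\beta^0)=-(b^k-b^0),\qquad k=1,\dots,p .$$
By the choice of the $x_k$ and the boundedness of $U_i$, this system has smallest singular value at least $c\epsilon n^{-1/2}$. Solving it with the outputs in place of the minimizers determines $U_i$ to within $O(n^{1/2-\zeta})$.

Fix the copies and the seed. Each possible state determines its $N$ outputs. It therefore determines a union of at most $N^d$ balls of radius $O(n^{1/2-\zeta})$, which must contain all these $U_i$. This union has probability at most $\pi_n=O(N^dn^{p(1/2-\zeta)})$.

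Put $m=\lceil\kappa(L+\epsilon/2)\sqrt n\rceil$, and let $\ell$ be the number of bits. The probability that the union for some state contains $m$ of $U_1,\dots,U_t$ is at most
$$2^\ell(en\pi_n/m)^m=2^\ell n^{-\{p\zeta-d+o(1)\}m}\to0 .$$
By (S.7), with probability tending to one at least $\kappa\epsilon\sqrt n/4$ near walls are not recoverable. Each has a ball on which success has conditional probability $o(n^{-1/2})$. The bound of Lemma S.2 therefore holds for failure on that ball. Summing as before gives (S.8), and (S.5) completes the proof. ∎

### S.7 Proofs of Theorem 4 and Corollary 1

*Correctness.* For $\theta\in\mathcal E$, the Cauchy–Schwarz inequality places the margin of every discarded point in the interval on which it was tested. So the working loss equals the true loss throughout $\mathcal E$. By convexity, an interior minimizer is a global minimizer.

*Failure level.* The algorithm succeeds if $|\hat\Omega^{-1/2}(\hat\theta_{t_k}-\bar\theta_j)|<\rho_j$ for all $j<k$ and all choices of minimizers. By Lemma 1, the bounds $t_j^{-1/3}$ hold simultaneously with probability tending to one. Also, uniformly in $j<k$,
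$$t_j(\hat\theta_{t_k}-\bar\theta_j)=H^{-1}\Big(\frac{t_j}{t_k}S_{t_k}-S_{t_j}\Big)+o_P(\sqrt n).$$
By contiguity, these statements hold under every $P_{n,h}$. The linear drift of $S_t$ under that law cancels in the last expression. Donsker's theorem thus bounds the failure level by
$$P\Big\{\sup_{0<s\le u\le1}\Big|\mathbb B(s)-\frac su\mathbb B(u)\Big|\ge\frac L2\Big\},$$
where $\mathbb B$ is a standard Brownian motion in $\mathbb R^d$.

Consider the Gaussian field $e^\top\{\mathbb B(s)-(s/u)\mathbb B(u)\}$ with $|e|=1$. Its variance is $s(1-s/u)\le1/4$. Its increment variances are at most a constant times the distance between the indices $(s,u,e)$. Cover the index set by $CL^C$ balls of radius $L^{-2}$ in the canonical metric. On each ball, Dudley's entropy bound gives an expected supremum of at most $C/L$. Gaussian concentration and a union bound give
$$CL^C\exp\{-2(L/2-C/L)_+^2\}\le C'L^Ce^{-L^2/2}.$$

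*Width.* Between times $t_j$ and $t_{j+1}$, after the old points have been examined, all retained points belong to the set $\mathcal K_j$ of points not discarded by the $j$th test. By Lemma 1, $P(\mathcal K_j)\le\mu+o_P(1)$ uniformly in $j$. If $\mu=0$, continuity of $f$ and (F2) give the sharper bound
$$P(\mathcal K_j)\le\{2\kappa+o_P(1)\}\rho_j+o_P(1)\,|\bar\theta_j-\theta_0| .$$
Lemma 1 also gives $\max_jt_j|\bar\theta_j-\theta_0|=O_P(\sqrt n)$. Hence, when $\mu=0$,
$$\max_jt_{j+1}P(\mathcal K_j)\le\kappa L\sqrt n+o_P(\sqrt n).$$

The sets $\mathcal K_j$ belong to a fixed VC class. By the maximal inequality of Section S.1, the expected largest deviation of a count from its mean is $O(\sqrt n)$ at each stage. When $\mu=0$, the relevant sets lie in a deterministic set of probability $O(t_j^{-1/3})$, and this bound improves to $O(n^{1/3})$. There are $O(\log^2n)$ stages, so the deviations are negligible in both cases. Each retained point takes $p$ numbers. The pilot and $Q$ add only $O(n^{1/3})$. This proves Theorem 4.

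Corollary 1(a) follows from Theorem 1 and from Theorem 4 with $L$ large. For part (b), write the infimum as $p\kappa L_\alpha$. Theorems 2 and 4 give
$$L_\alpha^2=2\log(1/\alpha)+O\{\log\log(1/\alpha)\},$$
and hence $L_\alpha=\sqrt{2\log(1/\alpha)}+o(1)$. ∎
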